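\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\nn}{\nonumber}
\newcommand{\R}{\mathcal R}

\title{\bf Robust Kalman Filtering: Necessary and Sufficient Conditions for Convergence and Stability of the Least Favorable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least favorable model of the relative entropy robust Kalman filter is generated by a Riccati-like backward recursion, which is known to converge for small tolerances. For an observable nominal model with nondegenerate noise and an arbitrary tolerance, we prove that the matrices of the least favorable model converge, away from the ends of the horizon, if and only if the gain and the risk-sensitivity parameter of the filter converge. The limiting error dynamics are then stable unless this parameter tends to one explicit critical value. At that value no estimator has bounded mean square error under the limiting model. For the recursion with limiting coefficients we also obtain the exact convergence rate and an error bound which does not depend on the tolerance.
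\end{abstract}

\section{Introduction}

A Kalman filter is only as reliable as the model from which it is computed. One way to protect it against modeling errors is to let an adversary choose the model in a neighborhood of the nominal one.

Levy and Nikoukhah \cite{LN} bound the Kullback-Leibler divergence of each model increment by a tolerance $c$. Their estimator is a risk-sensitive filter with gain $G_t$ and time-varying risk-sensitivity parameter $\theta_t$. Its convergence for small $c$ is studied in \cite{ZL1,Z1,YZ}. Extending a construction of Hansen and Sargent \cite{HS}, they also derive a least favorable model, on which different filters can be compared. This model comes from a backward Riccati-like recursion driven by $G_t$ and $\theta_t$.

The work closest to ours is that of Zorzi and Levy \cite{ZL2}. They take $c$ small enough for the filter to converge and replace $G_t$, $\theta_t$ by their limits. Under a continuity assumption and further smallness conditions on $c$, they show that the backward recursion converges to a stabilizing solution. The result is used in the same form in \cite{Z2}, and we know of no published extension to large tolerances.

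Here the tolerance is arbitrary, and the nominal model is observable with nondegenerate noise, as in \cite{ZL2}. We show that the backward recursion is always well defined. Our main result, Theorem \ref{th:main}, states that the least favorable model converges \emph{if and only if} $G_t$ and $\theta_t$ converge. It concerns the actual time-varying recursion and requires no rate of convergence of the filter. When $G_t$ and $\theta_t$ converge, we also prove the following.
\begin{itemize}
\item The limit $\theta$ of $\theta_t$ is at most a number $\theta_\star$ given explicitly by the nominal model. The limiting error dynamics are stable exactly when $\theta<\theta_\star$.
\item If $\theta=\theta_\star$, the mean square error of every estimator under the limiting model grows at least linearly. For each $c>0$ this happens for some scalar model.
\item The recursion with limiting coefficients converges geometrically if $\theta<\theta_\star$, and with exact order $1/k$ after $k$ steps otherwise. In both cases it obeys an explicit $O(1/k)$ bound independent of $c$.
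\end{itemize}
If the filter covariance converges as well, we give the limit in closed form and, for $\theta<\theta_\star$, determine when the robust filter is optimal for its own steady-state least favorable model. We do not study for which tolerances the filter itself converges, except in a scalar example.

Several ingredients are classical. Our a priori bound is a dissipation inequality in the sense of \cite{Wil}, and the linear recursion behind it has the form of the smoother of \cite{RTS}. For constant coefficients, the links between extremal Riccati solutions, frequency-domain inequalities and reflected eigenvalues are standard \cite{Wil,LR,HSK}, and convergence with unit circle modes is treated for the ordinary Riccati equation in \cite{CGS}. The main difficulty here is that the coefficients vary in time, while the limiting equation may have several solutions and no stability margin.

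Section \ref{sec:rob} recalls the filter and the least favorable model. Section \ref{sec:conv} contains the convergence and stability results, and Section \ref{sec:perf} their consequences for estimation errors. Section \ref{sec:ex} solves an example and Section \ref{sec:conc} concludes.

We write $M^\top$ for the transpose, $M^*$ for the conjugate transpose and $\sigma(M)$ for the spectral radius. A matrix is stable if $\sigma(M)<1$. Norms are Euclidean or spectral, and symmetric matrices are ordered by definiteness. The stable subspace of a matrix is its spectral subspace for the eigenvalues in the open unit disc.

\section{Robust Kalman filtering}
\label{sec:rob}

The nominal model is
\begin{equation}
x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+Dv_t,
\end{equation}
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^p$. The normalized white Gaussian noise $v_t\in\mathbb R^{n+p}$ is independent of $x_0\sim\mathcal N(0,P_0)$, and $P_0>0$. Throughout, $(A,C)$ is observable, $[B^\top\ D^\top]$ is invertible and $BD^\top=0$. Let $\mu>0$ be the smallest eigenvalue of $BB^\top$.

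Fix $c>0$. The robust filter of \cite{LN} starts from $\hat x_0=0$, $V_0=P_0$, and is given by
\begin{align}
G_t&=AV_tC^\top(CV_tC^\top+DD^\top)^{-1}\nn\\
\hat x_{t+1}&=A\hat x_t+G_t(y_t-C\hat x_t)\nn\\
P_{t+1}&=\bar A_tV_t\bar A_t^\top+\bar B_t\bar B_t^\top\nn\\
V_{t+1}&=(P_{t+1}^{-1}-\theta_tI)^{-1},\label{filter}
\end{align}
where $\bar A_t=A-G_tC$ and $\bar B_t=B-G_tD$. The parameter $\theta_t\in(0,\|P_{t+1}\|^{-1})$ is determined by $\gamma(\theta_t,P_{t+1})=c$, with
\[
\gamma(\theta,P)=\tfrac12\big[\log\det(I-\theta P)+\mathrm{tr}(I-\theta P)^{-1}-n\big].
\]
The definition of $G_t$ and $BD^\top=0$ give
\begin{equation}\label{orth}
\bar A_tV_tC^\top+\bar B_tD^\top=0,\qquad \bar B_t\bar B_t^\top\ge\mu I.
\end{equation}
Put $\varphi(s)=(s-1-\log s)/2$ and define $\kappa>1$ by $\varphi(\kappa)=c$.

\begin{lemma}\label{lem:bound}
For $t\ge1$ we have $\mu I\le P_t\le V_t\le\kappa P_t$. Moreover, $V_t$ is bounded and $\inf_t\theta_t>0$.
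\end{lemma}

\begin{proof}
The eigenvalues $s_i>1$ of $P_{t+1}^{-1}V_{t+1}=(I-\theta_tP_{t+1})^{-1}$ satisfy $\sum_i\varphi(s_i)=c$. Hence $s_i\le\kappa$, which with (\ref{orth}) proves the first claim. By observability, $A_\circ=A-G_\circ C$ is nilpotent for some $G_\circ$. Put $B_\circ=B-G_\circ D$. Since $G_t$ minimizes the expression for $P_{t+1}$ over all gains,
\[
P_{t+1}\le\kappa A_\circ P_tA_\circ^\top+B_\circ B_\circ^\top.
\]
Iterating $n$ times bounds $P_t$, and thus $V_t$. Finally, $\varphi(\max_is_i)\ge c/n$, so $\theta_t\|P_{t+1}\|$ is bounded away from zero.
\end{proof}

Call a symmetric matrix $W$ \emph{admissible} at time $t$ if $X=W+\theta_tI$ satisfies $\bar B_t^\top X\bar B_t<I$. In this case set
\begin{align}
K&=(I-\bar B_t^\top X\bar B_t)^{-1},\qquad H=K\bar B_t^\top X\bar A_t,\nn\\
L&=K^{1/2},\qquad \R_t(W)=\bar A_t^\top X\bar A_t+H^\top K^{-1}H.\label{KH}
\end{align}
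For $X>0$ we have $\R_t(W)=\bar A_t^\top(X^{-1}-\bar B_t\bar B_t^\top)^{-1}\bar A_t$. With $x_+=\bar A_tx+\bar B_tv$, completing the square gives
\begin{equation}\label{square}
x_+^*Xx_+-\|v\|^2=x^*\R_t(W)x-\|L^{-1}(v-Hx)\|^2.
\end{equation}
Maximizing over $v$ shows that $\R_t$ preserves order on admissible matrices.

For a horizon $T$, the backward recursion of \cite{LN} is
\begin{equation}\label{back}
W_{t,T}=\R_t(W_{t+1,T}),\qquad W_{T,T}=0.
\end{equation}
The matrix $W_{t,T}$ is denoted by $\Omega_t^{-1}$ in \cite{ZL2}. Let $K_{t,T}$, $H_{t,T}$, $L_{t,T}$ be given by (\ref{KH}) with $W=W_{t+1,T}$. The least favorable model is
\begin{equation}\label{lfm}
\xi_{t+1}=\tilde A_{t,T}\xi_t+\tilde B_{t,T}\varepsilon_t,\quad
y_t=\tilde C_{t,T}\xi_t+\tilde D_{t,T}\varepsilon_t,
\end{equation}
where $\varepsilon_t$ is normalized white Gaussian noise, $\xi_t$ stacks $x_t$ and the error $e_t=x_t-\hat x_t$, and
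\begin{align*}
\tilde A_{t,T}&=\begin{bmatrix}A&BH_{t,T}\\0&\bar A_t+\bar B_tH_{t,T}\end{bmatrix},&
\tilde B_{t,T}&=\begin{bmatrix}B\\ \bar B_t\end{bmatrix}L_{t,T},\\
\tilde C_{t,T}&=\begin{bmatrix}C&DH_{t,T}\end{bmatrix},&
\tilde D_{t,T}&=DL_{t,T}.
\end{align*}
By convergence of the model we mean convergence of these four matrices.

\section{Convergence of the backward recursion}
\label{sec:conv}

We begin with a result which needs no assumption on the asymptotic behavior of the filter. It shows that the forward recursion both bounds and linearizes the backward one.

\begin{proposition}\label{prop:lin}
For every $c>0$ and $0\le t\le T$, recursion (\ref{back}) is well defined and
\begin{equation}\label{apriori}
0\le W_{t,T}\le W_{t,T+1}<V_t^{-1}.
\end{equation}
Put $Z_{t,T}=(V_t^{-1}-W_{t,T})^{-1}$ and $J_t=V_t\bar A_t^\top P_{t+1}^{-1}$. For $t<T$,
\begin{align}
&Z_{t,T}=V_t+J_t(Z_{t+1,T}-P_{t+1})J_t^\top,\label{lin}\\
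&K_{t,T}\ge I,\qquad \prod_{s=t}^{T-1}\det K_{s,T}\le\kappa^{n(T-t)}.\label{det}
\end{align}
\end{proposition}

\begin{proof}
Suppose that $0\le W_{t+1,T}<V_{t+1}^{-1}$, which is true for $t+1=T$. Write $P=P_{t+1}$ and $X=W_{t+1,T}+\theta_tI$, so that $0<X<P^{-1}$. Let $N=[\bar A_t\ \bar B_t]$ and $\Lambda=\mathrm{diag}(V_t,I)$. Since $N\Lambda N^\top=P$, the matrix $M=\Lambda^{-1}-N^\top XN$ has the inverse
\begin{equation}\label{Minv}
M^{-1}=\Lambda+\Lambda N^\top(X^{-1}-P)^{-1}N\Lambda>0.
\end{equation}
The $(2,2)$ block of $M$ is $I-\bar B_t^\top X\bar B_t$, so $W_{t+1,T}$ is admissible. Its Schur complement is $V_t^{-1}-W_{t,T}$, which is therefore positive definite. Also $W_{t,T}\ge0$ and $K_{t,T}\ge I$ by (\ref{KH}). This completes the induction. Monotonicity in $T$ follows from $W_{T,T+1}\ge0$ and order preservation.

The $(1,1)$ block of (\ref{Minv}) is $Z_{t,T}$, while
\[
Z_{t+1,T}=(P^{-1}-X)^{-1}=P+P(X^{-1}-P)^{-1}P.
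\]
This proves (\ref{lin}). Computing $\det M$ by the Schur complement, and also as $\det(I-PX)/\det V_t$, gives
\[
\det K_{t,T}=\frac{\det V_t}{\det P_{t+1}}\,\frac{\det Z_{t+1,T}}{\det Z_{t,T}}.
\]
As $Z_{T,T}=V_T$, the product in (\ref{det}) equals
\[
\frac{\det V_t}{\det Z_{t,T}}\prod_{s=t+1}^{T}\frac{\det V_s}{\det P_s}.
\]
Now use $Z_{t,T}\ge V_t$ and Lemma \ref{lem:bound}.
\end{proof}

The condition which will turn out to be necessary and sufficient is the following.
\smallskip

\emph{Condition F:} $G_t\to G$ and $\theta_t\to\theta$ as $t\to\infty$.
\smallskip

Under this condition $\theta>0$ by Lemma \ref{lem:bound}. We write $\bar A=A-GC$ and $\bar B=B-GD$, and denote by $\R$ the map (\ref{KH}) with coefficients $\bar A,\bar B,\theta$. The recursion studied in \cite{ZL2} is
\begin{equation}\label{frozen}
W^{(k+1)}=\R(W^{(k)}),\qquad W^{(0)}=0.
\end{equation}
We do not assume that $V_t$ converges. Its set $\mathcal V$ of limit points is nonempty and consists of positive definite matrices.

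\begin{proposition}\label{prop:frozen}
Under Condition F, recursion (\ref{frozen}) is well defined, and $W_{t,t+k}\to W^{(k)}$ as $t\to\infty$ for each $k$. The sequence $W^{(k)}$ is nondecreasing and converges to an admissible fixed point $W$ of $\R$, with $W\le V^{-1}$ for all $V\in\mathcal V$.
\end{proposition}

\begin{proof}
Assume $W_{t,t+k}\to W^{(k)}$, which holds for $k=0$. By (\ref{det}), $K_{t,t+k+1}\le\kappa^{n(k+1)}I$. Thus the limit of $K_{t,t+k+1}^{-1}$ is positive definite, which means that $W^{(k)}$ is admissible. By continuity, $W_{t,t+k+1}\to W^{(k+1)}$.

By (\ref{apriori}), $W^{(k)}$ is nondecreasing and bounded by $V^{-1}$ for each $V\in\mathcal V$, so it has a limit $W$. The associated matrices $K^{(k)}\ge I$ are nondecreasing, and (\ref{det}) yields $\prod_{j<k}\det K^{(j)}\le\kappa^{nk}$. Hence $(\det K^{(j)})^{k-j}\le\kappa^{nk}$ for all $k>j$. Letting $k\to\infty$ gives $K^{(j)}\le\kappa^nI$. So $W$ is admissible, and $W=\R(W)$ by continuity.
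\end{proof}

From now on $W$ denotes this limit, and $X=W+\theta I$, $K$, $H$, $L$ are the associated matrices. Define
\[
\hat A=\bar A+\bar BH,\quad \hat B=\bar BL,\quad
\Sigma_k=\sum_{j=0}^{k-1}\hat A^j\hat B\hat B^\top(\hat A^\top)^j.
\]
The matrix $\hat A$ governs the error $e_t$ in the limiting model. From (\ref{orth}) and (\ref{KH}),
\begin{equation}\label{ids}
H=\bar B^\top X\hat A,\quad W=\bar A^\top X\hat A,\quad \hat B\hat B^\top\ge\mu I.
\end{equation}
With $v=Hx+Lw$ we have $x_+=\bar Ax+\bar Bv=\hat Ax+\hat Bw$, and (\ref{square}) becomes
\begin{equation}\label{cs}
x_+^*Xx_+-\|v\|^2=x^*Wx-\|w\|^2.
\end{equation}
If $\Delta$ is symmetric and $\hat B^\top\Delta\hat B<I$, then $W+\Delta$ is admissible, and (\ref{cs}) gives
\begin{equation}\label{diff}
x^\top[\R(W+\Delta)-W]x=\max_w\{x_+^\top\Delta x_+-\|w\|^2\}.
\end{equation}

To handle eigenvalues of $\hat A$ on the unit circle we need a quantitative form of null controllability with vanishing energy \cite{PZ}. We derive it from a result of Hal\'asz \cite{Hal}, see also \cite{LSV}: for every $m\ge1$ there is a polynomial $h$ of degree at most $m$ with $h(0)=1$, $h(1)=0$ and $|h(z)|\le e^{2/m}$ for $|z|\le1$. For $k\ge n$ put
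\[
\eta_k=\exp\big(4n/\lfloor k/n\rfloor\big)-1,
\]
so that $\eta_k\sim4n^2/k$ as $k\to\infty$.

\begin{lemma}\label{lem:poly}
Let $M$ be a square matrix of size at most $n$ with $\sigma(M)\le1$, and let $k\ge n$. Then $M^k=\sum_{l=1}^kq_lM^{k-l}$ for some $q_l\in\mathbb C$ with $\sum_l|q_l|^2\le\eta_k$.
\end{lemma}

\begin{proof}
Take $m=\lfloor k/n\rfloor$ and let $\lambda_i$ be the eigenvalues of $M$, with multiplicity. Write
\[
q(z)=\prod_ih(\lambda_iz)=1-\sum_{l=1}^kq_lz^l.
\]
Parseval's identity gives $1+\sum_l|q_l|^2\le e^{4n/m}$. The polynomial $z^mh(\lambda_i/z)$ vanishes at $\lambda_i$, also when $\lambda_i=0$. Thus the characteristic polynomial of $M$ divides $z^kq(1/z)$, and the Cayley-Hamilton theorem applies.
\end{proof}

\begin{proposition}\label{prop:rate}
Under Condition F, $\sigma(\hat A)\le1$, and $d_k=\|W-W^{(k-1)}\|$ satisfies
\begin{equation}\label{universal}
d_k\le\eta_k/\mu,\qquad k\ge n.
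\end{equation}
If $\sigma(\hat A)<1$, then $d_k^{1/k}\to\sigma(\hat A)^2$. If $\sigma(\hat A)=1$, then $\liminf_k kd_k>0$.
\end{proposition}

\begin{proof}
Since $\R(-\theta I)=0$, we have $W^{(k-1)}=\R^k(W-X)$. Applying (\ref{diff}) $k$ times shows that $x^\top(W-W^{(k-1)})x$ is the minimum of $x_k^\top Xx_k+\sum_{j<k}\|w_j\|^2$ subject to $x_{j+1}=\hat Ax_j+\hat Bw_j$, $x_0=x$. Solving this least squares problem,
\begin{equation}\label{exact}
W-W^{(k-1)}=(\hat A^\top)^k(X^{-1}+\Sigma_k)^{-1}\hat A^k.
\end{equation}
Let $u^*\hat A=\lambda u^*$ with $\|u\|=1$ and $|\lambda|=\sigma(\hat A)$. Use the inequality $y^*Y^{-1}y\ge|u^*y|^2/(u^*Yu)$ with $y=\hat A^ku$ and $Y=X^{-1}+\Sigma_k$. Together with (\ref{exact}), it gives
\[
\frac{|\lambda|^{2k}}{\|X^{-1}\|+\|\hat B\|^2\sum_{j<k}|\lambda|^{2j}}\le d_k\le\|X\|\,\|\hat A^k\|^2.
\]
As $d_k\to0$, we must have $|\lambda|\le1$. The last two assertions follow from the same inequalities.

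By Lemma \ref{lem:poly} and the Cauchy-Schwarz inequality, every $\zeta\in\mathbb R^n$ satisfies
\[
\|\zeta^\top\hat A^k\|^2\le\eta_k\sum_{j<k}\|\zeta^\top\hat A^j\|^2\le\frac{\eta_k}{\mu}\,\zeta^\top\Sigma_k\zeta.
\]
Hence $\|\Sigma_k^{-1/2}\hat A^k\|^2\le\eta_k/\mu$, and (\ref{exact}) yields (\ref{universal}).
\end{proof}

Let $\mathcal E\subseteq\mathbb R^n$ be the spectral subspace of $\hat A$ for the eigenvalues of modulus one. Along $\mathcal E$ there is no contraction to absorb the variation of the coefficients. The next lemma shows that the bound (\ref{apriori}) is asymptotically tight in exactly the directions needed to make up for this.

\begin{lemma}\label{lem:pin}
Under Condition F, $(V^{-1}-W)x=0$ for all $V\in\mathcal V$ and $x\in\mathcal E$.
\end{lemma}

\begin{proof}
In the notation of (\ref{Minv}), $N^\top(N\Lambda N^\top)^{-1}N\le\Lambda^{-1}$. For $x_+=\bar A_tx+\bar B_tv$ this reads
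\[
x_+^\top(V_{t+1}^{-1}+\theta_tI)x_+\le x^\top V_t^{-1}x+\|v\|^2.
\]
Choose $t_i\to\infty$ with $V_{t_i}\to V$, and fix inputs $v_0,\dots,v_{k-1}$. Apply them from the zero state at time $t_i-k$, add the $k$ inequalities, and let $i\to\infty$. We obtain
\[
x_k^\top V^{-1}x_k+\sum_{j<k}\big(\theta\|x_{j+1}\|^2-\|v_j\|^2\big)\le0,
\]
where $x_{j+1}=\bar Ax_j+\bar Bv_j$ and $x_0=0$. By (\ref{cs}), this says that $x_k^\top(V^{-1}-W)x_k\le\sum_{j<k}\|w_j\|^2$. Minimizing over the inputs which reach a given $x_k$ gives
\begin{equation}\label{gram}
0\le V^{-1}-W\le\Sigma_k^{-1},\qquad k\ge1.
\end{equation}

Now let $x\in\mathcal E$. Lemma \ref{lem:poly}, applied to the inverse of $\hat A|_{\mathcal E}$, gives $x=\sum_{l=1}^kq_l\hat A^lx$. Therefore
\[
|\zeta^\top x|^2\le\frac{\eta_k}{\mu}\|x\|^2\,\zeta^\top\Sigma_{k+1}\zeta
\]
for all $\zeta$. The choice $\zeta=\Sigma_{k+1}^{-1}x$ shows that $x^\top\Sigma_{k+1}^{-1}x\le\eta_k\|x\|^2/\mu\to0$. The claim follows from (\ref{gram}).
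\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $c>0$ and $P_0>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $G_t$ and $\theta_t$ converge.
\item[(ii)] Model (\ref{lfm}) converges as $\min(t,T-t)\to\infty$.
\item[(iii)] For some $0<\alpha<\beta<1$, model (\ref{lfm}) converges to a constant model as $T\to\infty$, uniformly for $t\in[\alpha T,\beta T]$.
\end{enumerate}
In this case $W_{t,T}\to W$, $H_{t,T}\to H$ and $L_{t,T}\to L$ as $\min(t,T-t)\to\infty$.
\end{theorem}

\begin{proof}
Assume (i). The matrices $W_{t,T}$ are bounded by (\ref{apriori}). Let $W+\Delta$ be any of their limit points as $\min(t,T-t)\to\infty$. Since $W_{t,T}\ge W_{t,t+k}$ for $T\ge t+k$, Proposition \ref{prop:frozen} gives $\Delta\ge0$. By (\ref{apriori}), $\Delta\le V^{-1}-W$ for some $V\in\mathcal V$. Lemma \ref{lem:pin} then shows that
\begin{equation}\label{cluster}
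\Delta\ge0,\qquad \Delta\,\mathcal E=\{0\}.
\end{equation}

Let $A_s$ agree with $\hat A$ on its stable subspace and vanish on $\mathcal E$. It is stable, so $Y=A_s^\top YA_s+I$ has a solution $Y\ge I$. We have $A_s^\top YA_s\le\rho Y$ with $\rho=1-\|Y\|^{-1}$. Put $b=\|\hat B^\top Y\hat B\|$ and fix any $\delta>0$ with $\delta b<1-\rho$. We claim that, for some $t_0$,
\begin{equation}\label{trap}
W_{t,T}\le W+\delta Y\quad\text{whenever }T\ge t\ge t_0.
\end{equation}

Suppose instead that the inequality fails at pairs $(t_i,T_i)$ with $t_i\to\infty$. We may take $t_i$ to be the last time at which it fails for the horizon $T_i$. Then $t_i<T_i$ and $W_{t_i+1,T_i}\le W+\delta Y$. If $T_i-t_i=k$ along a subsequence, then along it $W_{t_i,T_i}\to W^{(k)}<W+\delta Y$, which is impossible. Thus $T_i-t_i\to\infty$.

Passing to a subsequence, $W_{t_i+1,T_i}\to W+\Delta$, where $\Delta\le\delta Y$ and (\ref{cluster}) holds. Since $\hat B^\top\Delta\hat B\le\delta bI<I$, this limit is admissible, and so $W_{t_i,T_i}\to\R(W+\Delta)$. By (\ref{diff}) and (\ref{cluster}),
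\begin{align*}
&\R(W+\Delta)-W\\
&\quad=\hat A^\top\Delta^{1/2}(I-\Delta^{1/2}\hat B\hat B^\top\Delta^{1/2})^{-1}\Delta^{1/2}\hat A\\
&\quad\le\frac{\hat A^\top\Delta\hat A}{1-\delta b}
=\frac{A_s^\top\Delta A_s}{1-\delta b}
\le\frac{\rho\delta}{1-\delta b}Y<\delta Y.
\end{align*}
This contradicts the choice of $(t_i,T_i)$ and proves (\ref{trap}). As $\delta$ is arbitrarily small, every limit point has $\Delta=0$. Hence $W_{t,T}\to W$. Since $W$ is admissible, $H_{t,T}\to H$ and $L_{t,T}\to L$, which proves (ii).

Clearly (ii) implies (iii). Assume (iii), and take all limits over $t\in[\alpha T,\beta T]$. For every large $t$ there is a $T$ such that this interval contains both $t$ and $t+1$. The matrices $BL_{t,T}$ and $DL_{t,T}$ converge, so $L_{t,T}$ converges to a limit which is at least $I$. The second block of $\tilde B_{t,T}$ then shows that $\bar B_t$ converges, and so does $G_t=-\bar B_tD^\top(DD^\top)^{-1}$. Next,
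\[
\bar B_t^\top(W_{t+1,T}+\theta_tI)\bar B_t=I-L_{t,T}^{-2}.
\]
Since $\bar B_t\bar B_t^\top\ge\mu I$, the matrix $W_{t+1,T}+\theta_tI$ converges. By (\ref{KH}), $W_{t,T}$ converges too. Using the latter fact at time $t+1$ and subtracting, we find that $\theta_t$ converges.
\end{proof}

It remains to decide whether the limit is stabilizing. For $|z|=1$ let
\[
\Psi(z)=(zI-A)^*(BB^\top)^{-1}(zI-A)+C^\top(DD^\top)^{-1}C,
\]
and define
\begin{equation}
\theta_\star=\min_{|z|=1}\lambda_{\min}(\Psi(z)).
\end{equation}
This number is positive by observability and does not depend on $c$. The matrix $\Psi^{-1}$ is the error spectrum of the nominal noncausal smoother, whose peak is familiar from $H^\infty$ smoothing \cite{HSK}.

\begin{proposition}\label{prop:stab}
Under Condition F we have $\theta\le\theta_\star$, and $\hat A$ is stable if and only if $\theta<\theta_\star$. Moreover, $C+DH$ vanishes on $\mathcal E$.
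\end{proposition}

\begin{proof}
For $V\in\mathcal V$, equations (\ref{orth}) and (\ref{ids}) give $DH=-CV\bar A^\top X\hat A=-CVW$. Thus
\begin{equation}\label{Chat}
C+DH=CV(V^{-1}-W),
\end{equation}
and the last assertion follows from Lemma \ref{lem:pin}.

Given $x\in\mathbb C^n$ and $|z|=1$, let $v$ be the unique solution of
\begin{equation}\label{vdef}
Bv=(zI-A)x,\qquad Dv=-Cx.
\end{equation}
Then $\bar Ax+\bar Bv=zx$, and $\|v\|^2=x^*\Psi(z)x$ because $BD^\top=0$. Substituting in (\ref{cs}),
\begin{equation}\label{freq}
x^*(\Psi(z)-\theta I)x=\|L^{-1}(v-Hx)\|^2.
\end{equation}
Hence $\theta\le\theta_\star$. If equality holds, then (\ref{freq}) vanishes for some $z$ and $x\ne0$. So $v=Hx$ and $\hat Ax=zx$.

Conversely, if $\hat A$ is not stable, Proposition \ref{prop:rate} gives $\hat Ax=zx$ with $|z|=1$ and $x\ne0$. Then $(C+DH)x=0$, so $v=Hx$ solves (\ref{vdef}). Now (\ref{freq}) gives $\theta\ge\theta_\star$.
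\end{proof}

This yields an explicit stability test in terms of $c$. Let $P_K$ be the steady-state prediction covariance of the nominal Kalman filter. Since $V_t\ge P_t$ and the ordinary Riccati map preserves order, every limit point $P$ of $P_t$ satisfies $P\ge P_K$. Under Condition F it also satisfies $\theta\|P\|<1$ and $\gamma(\theta,P)=c$. So $\hat A$ is stable whenever $\theta_\star\|P_K\|\ge1$, and otherwise whenever $c<\gamma(\theta_\star,P_K)$.

If $V_t\to V$, then $P_t$ has a limit $P$ and Condition F holds. In this case $W$ can be found from one Lyapunov equation. Put
\[
J=V\bar A^\top P^{-1},\qquad \Gamma=V^{-1}-W=P^{-1}-X.
\]

\begin{proposition}\label{prop:closed}
Suppose that $V_t\to V$. Then $\ker\Gamma$ is the spectral subspace of $J$ for the eigenvalues with $|\lambda|\ge1$. The eigenvalues of $\hat A$ are those of $J$, with each such $\lambda$ replaced by $1/\lambda$. Let the columns of $U$ be an orthonormal basis of the stable subspace of $J^\top$, and put $J_s=U^\top JU$. Then
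\begin{equation}\label{closed}
W=V^{-1}-UZ^{-1}U^\top,
\end{equation}
where $Z=J_sZJ_s^\top+U^\top(V-JPJ^\top)U$. If this subspace is trivial, $W=V^{-1}$.
\end{proposition}

\begin{proof}
By (\ref{filter}), $P\Gamma=(I-\bar B\bar B^\top X)-\bar AV\bar A^\top X$. Multiply on the right by $\hat A$ and by $\hat B\hat B^\top=\bar BK\bar B^\top$. Using (\ref{KH}) and (\ref{ids}),
\begin{align*}
P\Gamma\hat A&=\bar A-\bar AVW=\bar AV\Gamma,\\
P\Gamma\hat B\hat B^\top&=\bar B\bar B^\top-\bar AV(\hat A-\bar A)^\top=P-\bar AV\hat A^\top.
\end{align*}
Equivalently,
\begin{equation}\label{inter}
\hat A^\top\Gamma=\Gamma J,\qquad \hat B\hat B^\top\Gamma=I-\hat AJ.
\end{equation}
The first identity and its transpose show that $\ker\Gamma$ is invariant under $J$ and $\hat A$. By the second, their restrictions to $\ker\Gamma$ are inverse to each other. As $\sigma(\hat A)\le1$, the eigenvalues of $J$ there have modulus at least one.

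On $\mathbb R^n/\ker\Gamma$, the maps induced by $J$ and $\hat A$ are adjoint for the inner product defined by $\Gamma$, so they have the same eigenvalues. These lie in the open unit disc, because $\mathcal E\subseteq\ker\Gamma$. This proves the spectral claims, and shows that $\Gamma$ and $U$ have the same range.

Passing to the limit in (\ref{lin}), the matrices $Z_k=(V^{-1}-W^{(k)})^{-1}$ exist and obey $Z_{k+1}=V+J(Z_k-P)J^\top$. Since $U^\top J=J_sU^\top$ and $J_s$ is stable, $U^\top Z_kU\to Z\ge U^\top VU>0$. For $\Xi>0$, the inequality $U\Xi U^\top\le Z_k^{-1}$ is equivalent to $\Xi\le(U^\top Z_kU)^{-1}$. Therefore
\[
\Gamma\le U(U^\top Z_kU)^{-1}U^\top\le Z_k^{-1}.
\]
As $Z_k^{-1}\to\Gamma$, we obtain (\ref{closed}).
\end{proof}

\section{Performance analysis}
\label{sec:perf}

Assume Condition F, and consider the steady-state version of (\ref{lfm}), with the limiting matrices $\tilde A,\tilde B,\tilde C,\tilde D$. Its initial state is $x_0=e_0$, a zero-mean Gaussian vector independent of the noise. Then $e_t=x_t-\hat x_t$ is the error of the robust filter with constant gain $G$, and
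\[
e_{t+1}=\hat Ae_t+\hat B\varepsilon_t.
\]
For small $c$, it is shown in \cite{ZL2} that filters of the form
\begin{equation}\label{other}
\hat x'_{t+1}=A\hat x'_t+G'_t(y_t-C\hat x'_t),\qquad \hat x_0'=0,
\end{equation}
with $G'_t\to G'$ and $A-G'C$ stable, have convergent error covariance. We determine the exact range of validity of that conclusion.

\begin{proposition}\label{prop:perf}
Assume Condition F. If $\theta<\theta_\star$, the error covariance of every such filter converges under the steady-state model. If $\theta=\theta_\star$, then every measurable function $g$ of the observations, causal or not, satisfies
\[
\mathbb E\|x_t-g\|^2\ge\mu t.
\]
\end{proposition}

\begin{proof}
For the first part we follow \cite{ZL2}. The vector which stacks $x_t-\hat x'_t$ and $e_t$ has transition and input matrices
\[
\begin{bmatrix}A-G'_tC&(B-G'_tD)H\\0&\hat A\end{bmatrix},\qquad
\begin{bmatrix}(B-G'_tD)L\\ \hat B\end{bmatrix}.
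\]
Both converge, and the first has a stable limit by Proposition \ref{prop:stab}. A Lyapunov recursion with convergent coefficients and a stable limiting transition matrix converges \cite[Theorem 1]{CS}.

Let $\theta=\theta_\star$. By Proposition \ref{prop:stab} there are a unit vector $x\in\mathbb C^n$ and $|z|=1$ with $\hat Ax=zx$ and $(C+DH)x=0$. Let $\xi$ stack two copies of $x$, and put $u=L^{-1}B^\top(BB^\top)^{-1}x$. Then
\[
\tilde A\xi=z\xi,\quad \tilde C\xi=0,\quad \tilde Bu=\xi,\quad \tilde Du=0,
\]
and $\|u\|^2\le1/\mu$ because $L\ge I$. Let $Q$ be the orthogonal projection onto the span of $\mathrm{Re}\,u$ and $\mathrm{Im}\,u$. The noises $Q\varepsilon_s$ do not enter any observation, and they are independent of $x_0$ and of the noises $(I-Q)\varepsilon_s$. Their contribution to $x_t$ is thus centered and independent of the rest of $x_t-g$. Its mean square is at least
\[
\sum_{j<t}\big\|[I\ \ 0]\tilde A^j\tilde BQ\big\|^2\ge\sum_{j<t}\frac{\|z^jx\|^2}{\|u\|^2}\ge\mu t.
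\]
\end{proof}

The saddle point property in \cite{LN} concerns one stage of the game at a time. It does not guarantee that the robust filter is the best predictor for the steady-state model, and the next result shows when it is.

\begin{proposition}\label{prop:opt}
Suppose that $V_t\to V$ and $\theta<\theta_\star$. Let $\Pi=\hat A\Pi\hat A^\top+\hat B\hat B^\top$, and start the steady-state model from $x_0=e_0\sim\mathcal N(0,\Pi)$. Let $E_u$ be the spectral projection of $J$ for the eigenvalues with $|\lambda|>1$. If
\begin{equation}\label{optcond}
E_uVC^\top=0,
\end{equation}
then $\hat x_{t+1}=\mathbb E[x_{t+1}\,|\,y_0,\dots,y_t]$ for all $t$. Otherwise, another linear predictor lowers the mean square error by a positive amount independent of $t$.
\end{proposition}

\begin{proof}
The error $e_t$ is stationary with covariance $\Pi$. Let $\nu_t=y_t-C\hat x_t=(C+DH)e_t+DL\varepsilon_t$, with covariance $R_\nu>0$. From $K=I+K\bar B^\top X\bar B$ and (\ref{orth}),
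\[
\bar BKD^\top=-(I+\bar BK\bar B^\top X)\bar AVC^\top=-\hat AVC^\top.
\]
Together with (\ref{Chat}), this gives
\[
S:=\mathbb E[e_{t+1}\nu_t^\top]=-\hat A(I-\Pi\Gamma)VC^\top.
\]
By (\ref{inter}), $E=I-\Pi\Gamma$ satisfies $E=\hat AEJ$. Iterating shows that $E$ vanishes on the stable subspace of $J$. It is the identity on $\ker\Gamma$, so $E=E_u$ by Propositions \ref{prop:stab} and \ref{prop:closed}. Since $\hat A$ is injective on $\ker\Gamma$, we have $S=0$ exactly when (\ref{optcond}) holds.

If $S=0$, then $\mathbb E[e_{t+1}\nu_s^\top]=\hat A^{t-s}S=0$ for $s\le t$. The vectors $\nu_0,\dots,\nu_t$ carry the same information as $y_0,\dots,y_t$, so the first claim follows from Gaussianity. If $S\ne0$, the predictor $\hat x_{t+1}+SR_\nu^{-1}\nu_t$ has error covariance $\Pi-SR_\nu^{-1}S^\top$.
\end{proof}

In this setting the robust filter is therefore optimal when $J$ is stable, and its error covariance is then $\Pi=(V^{-1}-W)^{-1}$. If $C$ has full column rank, stability of $J$ is also necessary for optimality.

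\section{Example}
\label{sec:ex}

Take $n=p=1$ and
\[
A=a\in(0,1),\quad B=[\sqrt q\ \ 0],\quad C=1,\quad D=[0\ \ 1],
\]
with $q>0$. For $t\ge1$ we have $V_t=\kappa P_t$ and $P_{t+1}=q+a^2\kappa P_t/(1+\kappa P_t)$. This map is increasing, concave, bounded and positive at zero, so $P_t$ converges. By Theorem \ref{th:main}, the least favorable model converges for every $c>0$.

Here $J=a\kappa/(1+\kappa P)$ and $P=q/(1-aJ)$. Thus $J\in(0,1/a)$ solves
\[
\frac1\kappa=\frac aJ-\frac q{1-aJ},
\]
and it increases with $c$. By Proposition \ref{prop:closed}, $\hat A=\min(J,1/J)$. Given any $c>0$, the choice $a\in(1/\kappa,1)$ and $q=(1-a)(a-1/\kappa)$ makes $J=1$. Hence no bound on the tolerance which is independent of the nominal model can guarantee stability.

Now fix $a=1/2$ and $q=1/8$, so that $\theta_\star=3$. We have $J=1$ when $\kappa=4$, that is, at
\[
c_\star=(3-\log4)/2\approx0.807.
\]
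For $c<c_\star$, the error dynamics are stable and the robust filter is optimal in the sense of Proposition \ref{prop:opt}.

For $c=c_\star$, we find $P=1/4$, $V=1$, $\theta=3$ and $\hat A=1$. Equation (\ref{lin}) gives
\[
W^{(k)}=1-\frac4{3k+4},
\]
which exhibits the order $1/k$ of Proposition \ref{prop:rate}. Under the steady-state model, every estimator has mean square error at least $t/8$.

For $c>c_\star$, stability returns but optimality is lost. For instance, $\kappa=48/5$, or $c\approx3.17$, gives $V=3$, $G=3/8$, $W=1/3$, $\hat A=5/6$ and $\hat B\hat B^\top=85/48$. The error variance of the robust filter is $\Pi=255/44\approx5.80$. Since $C+DH=0$, the process $\nu_t$ is white, with $R_\nu=4$ and $S=-5/2$. The optimal predictor therefore has limiting error variance
\[
\frac{85/48-25/16}{1-25/36}=\frac{15}{22},
\]
which is $8.5$ times smaller. A filter (\ref{other}) with $f=1/2-G'$ and $g=G-G'$ obeys $\hat x_{t+1}-\hat x'_{t+1}=f(\hat x_t-\hat x'_t)+g\nu_t$, so its limiting error variance is
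\[
\Pi+\frac{4g^2}{1-f^2}-\frac{5g}{1-5f/6}.
\]
For the nominal Kalman filter, $G'\approx0.0687$ and this equals about $3.87$. At this tolerance the nominal filter outperforms the robust filter on the latter's own steady-state least favorable model.

\section{Conclusion}
\label{sec:conc}

For observable models with nondegenerate noise, the backward recursion places no restriction of its own on the tolerance: the least favorable model converges exactly when the gain and the risk-sensitivity parameter of the filter do. The limiting error dynamics are then stable except when $\theta=\theta_\star$, in which case no estimator has bounded mean square error under the limiting model. When the filter covariance converges and $\theta<\theta_\star$, condition (\ref{optcond}) decides whether the robust filter is optimal for that model, and it should be checked before the model is used as a benchmark.

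\end{document}
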